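# A short proof of global convergence for a nonmonotone trust-region method of conic model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the global convergence theorem in [S.J. Qu, K.C. Zhang, J. Zhang, A nonmonotone trust-region method of conic model for unconstrained optimization, J. Comput. Appl. Math. 220 (2008) 119–128]. The theorem says that all limit points of $\{x_{l(k)-1}\}$ are stationary, where $l(k)$ is the index of the nonmonotone reference value. The proof rests on one first-order estimate, applied to an accepted step and to the trial step just before it. It needs only a continuously differentiable objective, bounded model coefficients, and trial steps that solve the subproblem or achieve a Cauchy decrease. An example shows that, under these assumptions alone, the full sequence of iterates can have a nonstationary limit point.

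*Keywords:* Unconstrained optimization; Trust-region method; Conic model; Nonmonotone technique; Global convergence

## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ is continuously differentiable. For an iterate $x_k$ we write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. The norm is Euclidean.

Conic models were introduced by Davidon [5] and used in a trust-region method by Di and Sun [7]. The subproblem considered by Qu, Zhang and Zhang [12] is

$$\begin{cases}\min & \varphi_k(s)=\dfrac{g_k^Ts}{1-\alpha_k^Ts}+\dfrac12\,\dfrac{s^TB_ks}{(1-\alpha_k^Ts)^2}\\[2mm] \text{s.t.} & 1-\alpha_k^Ts>0,\quad \|s\|\le\Delta,\end{cases} \tag{1.2}$$

with horizontal vector $\alpha_k$, model matrix $B_k$ and radius $\Delta$. The choice $\alpha_k=0$ gives the quadratic model.

The nonmonotone technique of Grippo, Lampariello and Lucidi [9] compares a trial value of $f$ with the largest of several recent values. Trust-region versions appear in [3,6,14], among others. The method of [12] joins this technique to (1.2), and later conic variants are given in [10,15].

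The main theorem of [12] is its Theorem 3.4, on global convergence. Its proof uses a Cauchy decrease bound, a second-order bound on the model error, and two cases according to whether the radii approach zero along a subsequence. It also takes a radius below the threshold $\Delta_{\min}$ to result from a rejection at the current iterate. The algorithm allows such a radius to be inherited from the previous iterate, a possibility not discussed there.

The usual route for related nonmonotone methods, followed for instance in [1], has three stages after the two model bounds. It proves that $\{f_k\}$ converges, using a bound $\|s_k\|\le c\|g_k\|$. It then proves $\liminf\|g_k\|=0$, and finally sums step lengths between iterates with large and small gradients.

We prove the theorem of [12] by looking back exactly one trial step, whether that step was accepted or rejected. A small radius forces the preceding trial step to be short. Near a nonstationary point, a short trial step raises the radius to at least $\Delta_{\min}$. Hence the radius cannot be small there. This argument covers inherited radii with no extra case, and one first-order estimate replaces both model bounds. Second derivatives, boundedness of the iterates, and definiteness or invertibility of $B_k$ are not needed.

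Several ingredients are known. The treatment of the reference values is that of [9]. Resetting the radius to a fixed minimum and examining a rejected step is the device of Friedlander, Martínez and Santos [8]; together with its nonmonotone versions [3,12], it is the closest precedent. That small steps succeed away from stationary points is classical [4, Theorem 6.4.2], and a form in terms of the step length is in [13, Theorem 2.2]. Inherited radii are handled in [2] by going back to the last iteration that reduced the radius. Mean value arguments at a limit point replace Lipschitz estimates in [11], for example. Our contribution is the single look-back and the short proof that it allows.

Section 2 recalls the algorithm. Section 3 contains the proof and a corollary on the whole sequence of gradients. Section 4 gives an example. The separate superlinear convergence result of [12] is not considered.

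## 2. The algorithm

Fix an integer $M\ge0$. The reference value is

$$F_k=f_{l(k)}=\max_{0\le j\le m(k)}f_{k-j}, \tag{2.1}$$

where $l(k)\in\{k-m(k),\dots,k\}$ is any index attaining the maximum, and the integers $m(k)$ satisfy

$$m(0)=0,\qquad 0\le m(k)\le\min\{m(k-1)+1,\,2M\}. \tag{2.2}$$

For a trial step $s$ at $x_k$, put

$$\operatorname{pred}_k(s)=-\varphi_k(s),\qquad r_k(s)=\frac{F_k-f(x_k+s)}{\operatorname{pred}_k(s)}. \tag{2.3}$$

**Algorithm NCTR** (Qu, Zhang and Zhang [12]).

*Step 0:* Fix $0<c_3<1<c_1$ and $0<c_0\le c_2<1$. Take $x_0$, $\alpha_0$, $B_0$ and a radius $\Delta\ge\Delta_{\min}>0$. Put $k:=0$.

*Step 1:* Stop if $g_k=0$.

*Step 2:* Compute a trial step $s$ from (1.2).

*Step 3:* Determine $m(k)$ and $r_k(s)$. If $r_k(s)\le c_0$, reject $s$, put $\Delta:=c_3\|s\|$ and return to Step 2. Otherwise accept $s$ and record

$$s_k:=s,\qquad \Delta_k:=\Delta,\qquad x_{k+1}:=x_k+s.$$

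If the accepted step has $r_k(s)\ge c_2$, put $\Delta:=\max\{c_1\Delta,\Delta_{\min}\}$.

*Step 4:* Choose $\alpha_{k+1}$ and $B_{k+1}$, increase $k$ by one and return to Step 1.

**Remarks.** (i) In [12], $m(k)=\min\{m(k-1)+1,2M,M_k\}$, where the counter $M_k$ starts at $M$ and grows by one at each rejection. This rule satisfies (2.2). It may change $F_k$ during the *inner cycle* of Steps 2 and 3, but $F_k\ge f_k$ always holds. For a completed iteration, $m(k)$, $l(k)$ and $F_k$ denote the values at acceptance.

(ii) Let $s$ be any trial step, and let $\Delta^+$ be the radius used for the next trial step, at the same iterate or the next one. Step 3 gives

$$\Delta^+\ge c_3\|s\|,\qquad\text{and}\qquad \Delta^+\ge\Delta_{\min}\ \text{ if } r_k(s)>c_2. \tag{2.4}$$

Indeed, $\Delta^+=c_3\|s\|$ after a rejection, and $\Delta^+\ge\Delta\ge\|s\|$ after an acceptance.

(iii) A positive stopping tolerance in Step 1 only truncates the run, so we omit it.

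## 3. Convergence analysis

We work under the following hypotheses.

**Assumption 3.1.** (i) The function $f$ is continuously differentiable on $\mathbb R^n$.

(ii) There is $A>0$ such that $\|B_k\|\le A$ and $\|\alpha_k\|\le A$ for all $k$.

(iii) Each trial step is a solution of its subproblem (1.2).

All three hold in the setting of [12, Theorem 3.4]. The further condition $\|\alpha_k\|\Delta\le\sigma<1$ imposed there ensures that (1.2) has a solution, and we have no other use for it. Inexact steps are treated after Theorem 3.3.

**Lemma 3.1.** *Let Assumption 3.1 hold, and let $x^*$ be a point with $g^*=\nabla f(x^*)\neq0$. There are $\mu,\rho>0$ such that every trial step $s$, computed with radius $\Delta$ at an iterate with $\|x_k-x^*\|\le\rho$, satisfies*

$$\operatorname{pred}_k(s)\ge\mu\min\{\Delta,\rho\}, \tag{3.1}$$

$$r_k(s)>c_2\quad\text{if }\|s\|\le\rho. \tag{3.2}$$

**Proof.** Put $\mu=\|g^*\|/2$ and $\eta=(1-c_2)\mu/3$. For $\|d\|\le 1/(2A)$, the mean value theorem and (1.2) give

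$$f(x_k+d)-f_k=\nabla f(\xi)^Td,\qquad \varphi_k(d)=v^Td, \tag{3.3}$$

where $\xi$ lies between $x_k$ and $x_k+d$, and

$$v=\frac{g_k}{1-\alpha_k^Td}+\frac{B_kd}{2(1-\alpha_k^Td)^2},\qquad \|v-g_k\|\le2A(\|g_k\|+1)\|d\|.$$

By continuity of $\nabla f$, there is $\rho\in(0,1/(2A)]$ such that both $\nabla f(\xi)$ and $v$ are within $\eta$ of $g^*$ whenever $\|x_k-x^*\|\le\rho$ and $\|d\|\le\rho$.

Let $t=\min\{\Delta,\rho\}$. The vector $d=-tg^*/\|g^*\|$ is feasible for (1.2), so

$$\operatorname{pred}_k(s)\ge-\varphi_k(d)\ge(2\mu-\eta)t\ge\mu t.$$

If $\|s\|\le\rho$, then $\|s\|\le t$. Using $F_k\ge f_k$ and (3.3) with $d=s$, we get

$$r_k(s)\ge\frac{\operatorname{pred}_k(s)-2\eta t}{\operatorname{pred}_k(s)}\ge1-\frac{2\eta}{\mu}>c_2.\qquad\square$$

The lemma shows first that the algorithm is well defined.

**Theorem 3.2.** *Let Assumption 3.1 hold and let $g_k\ne0$. Then every trial step at $x_k$ has positive predicted reduction, and the inner cycle at $x_k$ is finite.*

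**Proof.** Apply Lemma 3.1 with $x^*=x_k$. By (3.1), a positive radius gives $\operatorname{pred}_k(s)>0$, so $s\neq0$ and the next radius is positive too. Each rejection multiplies the radius by at most $c_3$. Once the radius is at most $\rho$, the step is accepted by (3.2). $\square$

The next result contains [12, Theorem 3.4].

**Theorem 3.3.** *Let Assumption 3.1 hold, and let Algorithm NCTR generate an infinite sequence $\{x_k\}$. Then $\nabla f(x^*)=0$ at every limit point $x^*$ of $\{x_{l(k)-1}\}$.*

**Proof.** Every accepted step satisfies

$$F_k-f_{k+1}>c_0\operatorname{pred}_k(s_k)>0. \tag{3.4}$$

With (2.2) this gives $F_{k+1}\le\max\{F_k,f_{k+1}\}=F_k$. Since $l(k)\ge k-2M$, a subsequence of $\{f_k\}$ tends to $f(x^*)$. As $F_k\ge f_k$, the nonincreasing sequence $\{F_k\}$ therefore has a finite limit. At the index $j=l(k)-1$, inequality (3.4) reads

$$0<c_0\operatorname{pred}_j(s_j)<F_{l(k)-1}-F_k,$$

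and the right side tends to zero as $k\to\infty$. Hence there is an infinite set of indices $j$ along which

$$x_j\to x^*,\qquad \operatorname{pred}_j(s_j)\to0.$$

All limits below are taken along this set.

Suppose that $\nabla f(x^*)\ne0$. Then $\Delta_j\to0$ by (3.1). Let $\hat s_j$ be the trial step computed immediately before $s_j$. By (2.4),

$$c_3\|\hat s_j\|\le\Delta_j\to0.$$

This step was computed at $x_j$ if it was rejected, and at $x_j-\hat s_j$ if it was accepted. Both points tend to $x^*$. By (3.2), the ratio of $\hat s_j$ therefore exceeds $c_2$ for all large $j$. Now (2.4) gives $\Delta_j\ge\Delta_{\min}$, which contradicts $\Delta_j\to0$. $\square$

**Remark.** Exact minimization was used only to obtain (3.1). Assumption 3.1(iii) may thus be replaced by the requirement that each trial step is feasible for (1.2) and satisfies the Cauchy decrease condition

$$\operatorname{pred}_k(s)\ge\delta\|g_k\|\min\{\Delta,\|g_k\|/\|B_k\|\}$$

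for a fixed $\delta>0$, the quotient being $+\infty$ if $B_k=0$. In the proof of Lemma 3.1, take $\mu=\delta\|g^*\|/2$ and again $\eta=(1-c_2)\mu/3$. Then decrease $\rho$ so that $\|g_k\|\ge\|g^*\|/2\ge A\rho$ whenever $\|x_k-x^*\|\le\rho$. Inequality (3.1) is now immediate, and the rest is unchanged.

The proof of the main theorem is complete. With the other hypotheses of [12], the finite induction of [9] extends its conclusion to all iterates.

**Corollary 3.4.** *In the setting of Theorem 3.3, suppose also that $\{x_k\}$ is bounded and that each $B_k$ is symmetric positive definite with $\|B_k^{-1}\|\le A$. Then $g_k\to0$.*

**Proof.** Boundedness and Theorem 3.3 give $g_{l(k)-1}\to0$. Put $u_j=s_j/(1-\alpha_j^Ts_j)$, so that $s_j=u_j/(1+\alpha_j^Tu_j)$. From $\operatorname{pred}_j(s_j)>0$ we obtain

$$\frac{\|u_j\|^2}{2A}\le\frac12u_j^TB_ju_j<-g_j^Tu_j,$$

and so $\|u_j\|\le2A\|g_j\|$. Along any sequence of indices on which $g_j\to0$, it follows that $s_j\to0$. Then $g_{j+1}\to0$ as well, because $\nabla f$ is uniformly continuous on bounded sets. By induction, $g_{l(k)+i}\to0$ for each $i=0,\dots,2M$. Since $0\le k-l(k)\le2M$, we conclude that $g_k\to0$. $\square$

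## 4. A numerical example

The following run, which can be computed exactly, shows that $\{x_{l(k)-1}\}$ cannot be replaced by $\{x_k\}$ in Theorem 3.3. We use the memory rule of [12] with $M=1$, and the parameters of the experiments in that paper:

$$c_0=0.1,\quad c_1=1.5,\quad c_2=0.7,\quad c_3=0.5,\quad \Delta_{\min}=20.$$

The initial radius is $20$. Let $n=1$, $f(x)=x^2/2$ and $\alpha_k=0$, and define

$$x_{2i}=1+2^{-i},\qquad x_{2i+1}=-2^{-i-1},\qquad B_k=\frac{x_k}{x_k-x_{k+1}}\in(0,1).$$

We check by induction that the algorithm generates these points. The unconstrained minimizer of $\varphi_k$ is $s_k=x_{k+1}-x_k$. It has length at most $5/2$, and $\operatorname{pred}_k(s_k)=x_k(x_k-x_{k+1})/2$. As long as no step has been rejected, the radius is at least $20$, so $s_k$ solves (1.2). Moreover $m(k)=1$ for $k\ge1$, and $l(2i)=l(2i+1)=2i$. Hence

$$r_{2i}(s_{2i})=1+\frac{x_{2i+1}}{x_{2i}}\ge\frac34,\qquad r_{2i+1}(s_{2i+1})=1+\frac{x_{2i+2}}{x_{2i}}>1,$$

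and every step is accepted.

Assumption 3.1 holds, and $x_{l(k)-1}\to0$ in agreement with Theorem 3.3. However, $x_{2i}\to1$ and $f'(1)\ne0$. The only hypothesis of Corollary 3.4 that fails is the bound on $B_k^{-1}$, since $B_{2i+1}\to0$.
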